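\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\OPT}{\mathrm{OPT}}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}

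\title{A Complete Class Theorem for Offline-to-Online Learning\\ in Linear Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regret of a bandit policy that starts from offline data depends on the bias $b$ between the offline
and online parameters. Existing results bound it for particular algorithms on particular balls or
ellipsoids. We determine which functions of $b$ can be regret guarantees at all.
Consider linear contextual bandits with dimension $d$, horizon $T$, any fixed offline design, and
$K\ge d$ actions per round. We prove that every policy determines a center $c$, nested subspaces
$E_0\subset\dots\subset E_d$ with $\dim E_k=k$, and a budget $\gamma$ such that its worst-case regret
at every bias $b$ is at least of order
\[
\gamma+T\min_{k}\bigl\{k/\gamma+\dist(b-c,E_k)\bigr\}.
\]
The offline design enters only through an explicit lower limit on $\gamma$. Conversely, one
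polynomial-time algorithm, \emph{Ranked-SupLin}, attains each of these functions up to a factor
$\log^{3/2}(KT)$ without any bound on the directional bias. Every way of using the offline data is
therefore matched by an instance of this algorithm, at all biases simultaneously. For $K<d$ we prove
the same statement on every set of biases with polynomial covering number. Finally, we learn
$(c,E,\gamma)$ from past biases drawn from an arbitrary distribution, and determine the optimal
dimension-free competitive ratio against a policy that knows this distribution, up to logarithms.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Offline data shorten the exploration phase of a bandit policy when the offline parameter
$\theta^\dagger$ is close to the online parameter $\theta_*$, and they mislead it when the two differ.
The designer does not know the bias $b=\theta_*-\theta^\dagger$, so a policy has to be judged by its
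regret as a function of $b$. We call this function the \emph{regret profile} of the policy.

Most of the literature controls one number derived from the profile, namely its maximum over a ball of
known radius \citep{cheung2024,zhou2026}. \citet{han2026} observe that a ball treats all feature
directions alike, and ask how bias ought to be measured. They propose an ellipsoid
$\|b\|_{M_{\mathrm{bias}}}\le\rho$, called a directional bias certificate. They give an algorithm that
uses it, a lower bound for diagonal instances, and a procedure that estimates it online.

An ellipsoid is one choice among many. The bias might instead be believed to be sparse, to have low
rank, to lie near one of several scenarios, or to follow some distribution. The designer may also want
protection in case the belief is wrong. Each choice seems to need its own algorithm and its own lower
bound, and none of the resulting theorems would exclude a better way of measuring bias. We therefore
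ask:
\begin{center}
\parbox{0.9\linewidth}{\centering\emph{Which functions of the bias are achievable regret profiles, and
is there one family of algorithms that achieves all of them?}}
\end{center}
In statistical decision theory, a family that matches every procedure at every parameter is called an
essentially complete class \citep{wald1950}. We identify such a class up to logarithmic factors.

\paragraph{Every policy ranks directions:} From an arbitrary policy we extract a center $c$, an
ordering $E$ of directions, and a budget $\gamma$. When $K\ge d$, the profile of the policy is bounded
below by the function in the abstract, up to a universal constant (Theorem~\ref{thm:lower}). No
structure is assumed of the policy, of the offline design, or of the set of biases on which the policy
does well.

\paragraph{Algorithm design:} Ranked-SupLin attains each of these lower bounds
(Theorem~\ref{thm:upper}). It assigns a different model to each layer of SupLinUCB. Coarse layers relearn
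many directions online, and fine layers relearn few. A fine layer with a wrong model can only choose
among actions that the coarse layers have approved, so no test of the model is needed.

\paragraph{A complete class:} Together these results show that every policy is matched by
Ranked-SupLin at all biases at once (Theorem~\ref{thm:complete}). This gives a necessary and sufficient
geometric condition for a proposed guarantee to be achievable. For $K<d$ the lower bound is capped at
$\gamma+KT/\gamma$. A version of the algorithm with a list of centers attains the capped bound on any
prescribed set with polynomial covering number.

\paragraph{Learning the ranking:} Given $O(m)$ past biases from any distribution on a ball of radius
$\rho$, we construct a policy that competes with the best policy for that distribution. The ratio is
$\widetilde O(1+\rho\sqrt{T/m})$ in every dimension, with an additive term $\widetilde O(\rho T/m)$. In
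high dimension this ratio cannot be improved (Theorems~\ref{thm:learn} and~\ref{thm:learn-lower}).

\section{Problem Setup}
\label{sec:setup}

Let $d,K,T\ge2$. We write $\|\cdot\|$ for the Euclidean norm, $\B$ for its unit ball in $\R^d$,
$\|x\|_A^2=x^\top Ax$, and $P_U$ for the orthogonal projection onto $U$. The letter $C$ denotes a
universal constant that may change between displays, and
\[
L:=\lceil\log_2(8KT)\rceil\ge5 .
\]

\begin{assumption}[Offline data]
\label{asm:offline}
The learner observes $y_s=z_s^\top\theta^\dagger+\xi_s$ for $s=1,\dots,n_{\mathrm{off}}$. The covariates
$z_s$ are fixed and known, $\|\theta^\dagger\|\le2$, and the $\xi_s$ are independent $N(0,1)$ variables.
\end{assumption}

\begin{assumption}[Online interaction]
\label{asm:online}
In round $t$ the learner sees $x_{t,1},\dots,x_{t,K}\in\B$, chooses $a_t$, and observes
$r_t=x_{t,a_t}^\top\theta_*+\eta_t$ with fresh noise $\eta_t\sim N(0,1)$. Here
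$\theta_*=\theta^\dagger+b$ with $b\in\B$. The sequence of action sets is arbitrary and unknown, and is
fixed before any noise is drawn.
\end{assumption}

\begin{assumption}[Range of parameters]
\label{asm:range}
$KT\ge\min\{d,T\}^2$.
\end{assumption}

Action sets fixed in advance are the standard setting for SupLinUCB \citep{auer2002,chu2011}. If they
may react to the history, even the online rate $\widetilde O(\sqrt{dT})$ is unattainable
\citep{jin2026}. Assumption~\ref{asm:range} holds whenever $K\ge d$ or $T\ge d^2$, and is used only in
Lemma~\ref{lem:floor}.

The regret is $R_T=\sum_t(\max_a x_{t,a}^\top\theta_*-x_{t,a_t}^\top\theta_*)$. Each term is at most
$6$. A policy may be randomized and may use the offline data in any way.

\begin{definition}[Regret profile]
The regret profile of a policy $\pi$ is
\[
\cR_\pi(b):=\sup_{\|\theta^\dagger\|\le2}\ \sup_{(x_{t,a})}\ \E[R_T],\qquad b\in\B .
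\]
\end{definition}

Let $G:=I+\sum_sz_sz_s^\top$ have eigenvalues $g_1\le\dots\le g_d$. The \emph{coverage floor} is
\[
\Gamma:=\max\Bigl\{1,\ \max_{1\le k\le d}\min\bigl\{\sqrt{kT},\,T/\sqrt{g_k}\bigr\}\Bigr\}.
\]
Our results show that, up to logarithms, $\Gamma$ is the optimal regret of a learner who is told $b$.

\begin{definition}[Directional ranking]
\label{def:ranking}
A flag is a chain $E=(E_0\subset\dots\subset E_d)$ of subspaces with $\dim E_k=k$. For $c\in\B$ and
$\gamma>0$ put
\[
D_{E,\gamma}(v):=\min_{0\le k\le d}\Bigl\{\frac k\gamma+\dist(v,E_k)\Bigr\},
\qquad
F_{c,E,\gamma}(b):=\gamma+T\,D_{E,\gamma}(b-c).
\]
The triple $(c,E,\gamma)$ is a \emph{directional ranking} if $\gamma\ge\Gamma$.
\end{definition}

\begin{remark}
The center $c$ is the anticipated bias. The flag lists directions from least to most trusted. The
budget $\gamma$ is the regret that the designer accepts even when $b=c$. For each $b$, the function $F$
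charges $T/\gamma$ for each of the first $k$ directions, however large the bias is there, and charges
$T$ times the length of the remaining bias. Unlike a certificate, a ranking asserts nothing about $b$,
so it cannot be invalid.
\end{remark}

\section{Ranked-SupLin}
\label{sec:algorithm}

The algorithm takes a flag $E$, a budget $\gamma\ge\Gamma$, and centers $c_0,\dots,c_N\in\B$ with
positive weights $w_0,\dots,w_N$ that sum to one. The main case is a single center, $N=0$.

\paragraph{Layers and their models.}
There is one layer for each integer $\ell\ge0$ with $\eps_\ell:=2^{-\ell}\ge L\gamma/T$. The number of
layers is less than $L$ and may be zero. Let $W$ be the span of the eigenvectors of $G$ with eigenvalue
below $(T/\gamma)^2$. Define
\begin{equation}
\label{eq:model}
k_\ell:=\min\{d,\lfloor\gamma\eps_\ell/L\rfloor\},\qquad
U_\ell:=E_{k_\ell}+W,\qquad
H_\ell:=L^{-1}P_{U_\ell}+\eps_\ell^{-2}P_{U_\ell^\perp}.
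\end{equation}
Layer $\ell$ relearns $U_\ell$ online and trusts the offline data on $U_\ell^\perp$ to accuracy
$\eps_\ell$. Learning $k$ directions to accuracy $\eps$ among actions that are $O(\eps)$-optimal costs
about $k/\eps$. The choice of $k_\ell$ therefore gives every layer the same cost. We also set
\[
\alpha_\ell:=9\sqrt L\,\eps_\ell,\qquad
\lambda_\ell:=\tfrac14\min\{1,\alpha_\ell\},\qquad
p_\ell:=\gamma/(T\eps_\ell)\le1 .
\]

\paragraph{Independent offline copies.}
If all layers shared one offline estimate, the design of a layer would depend on the noise in that
estimate through earlier eliminations. To avoid this, draw independent standard Gaussian vectors
$\zeta_0,\dots,\zeta_{L-1}\in\R^{n_{\mathrm{off}}}$, let $\bar\zeta$ be their average, and set
\[
y^{(\ell)}:=y+\sqrt L\,(\zeta_\ell-\bar\zeta),\qquad
\hat\theta^{\mathrm{off}}_\ell:=G^{-1}\sum_sz_sy^{(\ell)}_s .
\]
The vectors $y^{(\ell)}$ are jointly Gaussian with cross-covariances $L\,\mathbf 1\{\ell=\ell'\}I$.
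They are thus independent copies of the offline data with noise variance $L$.

\paragraph{Predictions.}
Let $V_\ell=H_\ell+\sum xx^\top$ and $S_\ell=\sum xr$, where the sums run over the earlier exploration
rounds of layer $\ell$. Center $i$ predicts
\begin{equation}
\label{eq:pred}
f_i(a):=x_{t,a}^\top V_\ell^{-1}\bigl(H_\ell(\hat\theta^{\mathrm{off}}_\ell+c_i)+S_\ell\bigr).
\end{equation}

\paragraph{Center aggregation.}
Each layer keeps its own weights $w_{\ell,i}$. Let
$\phi_\ell(u):=\sign(u)\min\{1,(|u|/\alpha_\ell-2)_+\}$. The consensus $\bar f(a)$ is the midpoint of
the interval of solutions of
\begin{equation}
\label{eq:consensus}
\sum_iw_{\ell,i}\,\phi_\ell\bigl(f_i(a)-\bar f(a)\bigr)=0 .
\end{equation}
Solutions exist because the left side decreases continuously from $1$ to $-1$. Occasionally the layer
\emph{audits} a random surviving action $a$ and updates
\begin{equation}
\label{eq:update}
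w_{\ell,i}\gets w_{\ell,i}\Bigl(1+\lambda_\ell\,\phi_\ell\bigl(f_i(a)-\bar f(a)\bigr)
\sign\bigl(r_t-\bar f(a)\bigr)\Bigr).
\end{equation}
The weights stay positive, and by \eqref{eq:consensus} they still sum to one. With a single center,
$\bar f=f_0$ and the audits can be skipped. Algorithm~\ref{alg:main} runs in time polynomial in
$d,K,T,N$ and $n_{\mathrm{off}}$.

\begin{algorithm}[t]
\caption{Ranked-SupLin}
\label{alg:main}
\begin{algorithmic}[1]
\Require Offline data, flag $E$, budget $\gamma\ge\Gamma$, weighted centers $(c_i,w_i)_{i=0}^N$
\State For each layer, compute $\hat\theta^{\mathrm{off}}_\ell$ and set $V_\ell\gets H_\ell$,
$S_\ell\gets0$, $w_{\ell,i}\gets w_i$
\For{$t=1,\dots,T$}
  \State Observe the action set and put $\cA_{t,0}\gets[K]$
  \For{each layer $\ell=0,1,\dots$}
    \If{some $a\in\cA_{t,\ell}$ has $\|x_{t,a}\|_{V_\ell^{-1}}>2\eps_\ell$}
      \State \emph{Explore:} play the first such $a$, update $V_\ell$ and $S_\ell$, and end the round
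    \EndIf
    \State Compute $f_i(a)$ and $\bar f(a)$ for $a\in\cA_{t,\ell}$ by \eqref{eq:pred} and \eqref{eq:consensus}
    \State \emph{Audit,} with probability $p_\ell$: play a uniform $a\in\cA_{t,\ell}$, apply \eqref{eq:update}, and end the round
    \State $\cA_{t,\ell+1}\gets\{a\in\cA_{t,\ell}:\bar f(a)\ge\max_{a'\in\cA_{t,\ell}}\bar f(a')-8\alpha_\ell\}$
  \EndFor
  \State If no layer ended the round, play the first surviving action
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Main Results}
\label{sec:theory}

We state the upper bound, then the lower bound, and then combine them.

\begin{theorem}[Every ranking is achievable]
\label{thm:upper}
For every $b\in\B$ and every $i\in\{0,\dots,N\}$, the profile of Ranked-SupLin satisfies
\[
\cR(b)\le CL^{3/2}\,F_{c_i,E,\gamma}(b)+C\sqrt L\,\frac{KT}{\gamma}\log\frac1{w_i}.
\]
In particular, with the single center $c$ we have $\cR\le CL^{3/2}F_{c,E,\gamma}$ on $\B$, for every $K$.
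\end{theorem}

\begin{theorem}[Every policy has a ranking]
\label{thm:lower}
For every policy $\pi$ there is a directional ranking $(c,E,\gamma)$ such that, for all $b\in\B$,
\[
1+\cR_\pi(b)\ \ge\ 2^{-15}\cdot
\begin{cases}
F_{c,E,\gamma}(b)&\text{if }K\ge d,\\[2pt]
\min\{F_{c,E,\gamma}(b),\ \gamma+KT/\gamma\}&\text{if }K<d.
\end{cases}
\]
\end{theorem}

The idea of the proof is as follows. Suppose that $\pi$ has regret $\gamma$ at its best bias $c$, and
consider the biases where its regret is at most $r$. If they are far from every low-dimensional affine
subspace through $c$, a maximum-volume selection yields many of them that are far from each other's
spans. The dual basis of this selection is an action set on which each selected bias raises the mean of
exactly one action. Checking one action at accuracy $r/T$ costs about $T/r$ under $c$, so $\pi$ can
afford only about $\gamma r/T$ of them. This gives one subspace for each $r$. Their dimension bounds
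grow geometrically along dyadic $r$, so they can be merged into a flag at the loss of a constant.

\begin{theorem}[Complete class]
\label{thm:complete}
Let $\pi$ be any policy.
\begin{enumerate}
\item[(a)] If $K\ge d$, there is a single-center instance $\pi'$ of Ranked-SupLin with
\[
\cR_{\pi'}(b)\le CL^{3/2}\bigl(1+\cR_\pi(b)\bigr)\qquad\text{for all }b\in\B .
\]
\item[(b)] Let $K\ge2$ be arbitrary, and let $\cB\subset\B$ be covered by $N$ balls of radius $1/T$
with centers in $\B$. There is an instance $\pi'$ with $N+1$ centers such that
\[
\cR_{\pi'}(b)\le C\sqrt L\,(L+\log N)\bigl(1+\cR_\pi(b)\bigr)\qquad\text{for all }b\in\cB .
\]
\end{enumerate}
\end{theorem}

A guarantee of SupLinUCB type holds for all $K$ and depends on $K$ only logarithmically. It holds in
particular at $K=d$, so part (a) applies to every such guarantee. The next result is a direct test of
whether a proposed guarantee can be met.

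\begin{corollary}[Achievable guarantees]
\label{cor:test}
Let $K\ge d$, and let $f:\B\to[1,\infty]$ attain a finite minimum $\gamma$ at $c$. Consider the
conditions
\begin{enumerate}
\item[(i)] $\gamma\ge\Gamma/32$;
\item[(ii)] for every $r\ge\gamma$, the set $\{b-c:f(b)\le r\}$ lies within distance $32r/T$ of a
subspace of dimension at most $256\gamma r/T$.
\end{enumerate}
If some policy has $\cR_\pi\le f$, then (i) and (ii) hold. If they hold, then some instance of
Ranked-SupLin has $\cR\le CL^{3/2}f$.
\end{corollary}

Optimizing a worst-case or average-case criterion over policies now reduces to optimizing it over the
functions $F$. As an example, take the worst case over an arbitrary nonempty set $\cB\subset\B$. Its
affine Kolmogorov widths are
$d_k(\cB):=\min_{c\in\B,\,\dim U=k}\sup_{b\in\cB}\dist(b-c,U)$.

\begin{corollary}[Arbitrary certificates]
\label{cor:minimax}
Let $K\ge d$ and $R^\star:=\Gamma+\min_{0\le k\le d}\{\sqrt{kT}+T\,d_k(\cB)\}$. Then
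\[
R^\star/C\ \le\ 1+\inf_\pi\sup_{b\in\cB}\cR_\pi(b)\ \le\ CL^{3/2}R^\star .
\]
\end{corollary}

\begin{remark}[Ellipsoids lose nothing]
\label{rem:ellipsoid}
Let $r\ge\gamma$ and $k=\min\{d,\lfloor\gamma r/T\rfloor\}$. The set $\{F_{c,E,\gamma}\le r\}$ is
contained in the ellipsoid
\[
\bigl\{b:\ \tfrac14\|P_{E_k}(b-c)\|^2+(T/r)^2\|P_{E_k^\perp}(b-c)\|^2\le2\bigr\},
\]
and $F_{c,E,\gamma}\le4r$ on this ellipsoid. Hence, when $K\ge d$, any set of biases on which some
policy has regret $r\ge1$ can be enlarged to an ellipsoid on which regret $\widetilde O(r)$ is
achievable. This justifies the shape of the certificate of \citet{han2026}, provided that its center
may move.

Two features of their analysis turn out to be unnecessary. The algorithm needs only the order of the
axes and the number $\gamma$, and not the individual radii. Also, the alignment of $G$ with
$M_{\mathrm{bias}}$ does not affect the optimal rate. For a certificate contained in $\B$ one has
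$d_k=\rho/\sqrt{\lambda_{k+1}(M_{\mathrm{bias}})}$ for $k<d$, with eigenvalues in increasing order. So
$R^\star$ depends on the two spectra separately, whether or not the matrices commute.
\end{remark}

\begin{remark}[Certificates estimated online]
\label{rem:online}
Let $K\ge d$ and suppose that $1+\cR_\pi\le R<2^{-15}T$ on $\B$. One of the two unit normals $b$ of
$E_{d-1}$ has $\dist(b-c,E_{d-1})\ge1$, and hence $F_{c,E,\gamma}(b)\ge\min\{T,dT/\gamma\}$.
Theorem~\ref{thm:lower} then gives $1+\cR_\pi\ge2^{-30}dT/R$ at every bias. A policy that keeps the
fallback rate $\widetilde O(\sqrt{dT})$ thus has a flat profile up to logarithms, however it estimates
a certificate during the run. This is the linear form of an obstruction known for multi-armed bandits
\citep{lattimore2015,cheung2024}.
\end{remark}

\begin{remark}[Model selection]
\label{rem:selection}
If $\theta^\dagger=0$ is known, the learner can simulate offline data with $\Gamma=1$.
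Theorem~\ref{thm:upper} then gives regret $\widetilde O(\gamma+kT/\gamma+T\dist(\theta_*,E_k))$ for all
$k$ at once. This extends the Pareto-optimal rates of \citet{zhu2022} from a fixed action set to
arbitrary sequences of action sets fixed in advance, and from exact to approximate membership in $E_k$.
\end{remark}

\section{Data-Driven Directional Rankings}
\label{sec:learning}

By Remark~\ref{rem:online}, a useful ranking must come from information available before deployment.
A natural source is the record of earlier deployments. Let $K\ge d$ and $1\le m\le T$. Suppose that we
observe past biases $b_0,b_1,\dots,b_m,b_1',\dots,b_m'$. These and the new bias $b$ are independent
draws from an unknown distribution $\mu$ on $\rho\B$, where $\rho\le1$ is known. The benchmark is
\[
\OPT(\mu):=1+\inf_\pi\int\cR_\pi\,d\mu .
\]
The infimum is over all policies, which may depend on $\mu$. The profile is lower semicontinuous, so
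the integral is defined. As everywhere in this paper, the action sets are the worst ones for each $b$.

\paragraph{Center and flag.}
Set $\hat c=b_0$ and $v_i=b_i-b_0$. For each scale $\eps\in\{1,2^{-1},\dots,2^{1-L}\}$, scan
$v_1,\dots,v_m$ in order. Keep $v_i$ if its distance from the span of the vectors already kept at this
scale exceeds $2\eps$. List the first kept vector of every scale, then the second of every scale, and so
on. Append a basis of $\R^d$ and delete each vector that lies in the span of its predecessors. The
initial segments of the list span the flag $\hat E$.

\paragraph{Budget.}
Let $\hat\gamma$ solve
\begin{equation}
\label{eq:calibration}
\gamma=\Gamma+\frac T{m+1}\Bigl(2\rho+\sum_{i=1}^mD_{\hat E,\gamma}(b_i'-b_0)\Bigr).
\end{equation}
The right side is bounded, continuous and nonincreasing in $\gamma$, so there is exactly one solution.
Let $\hat\pi$ be Ranked-SupLin with the ranking $(\hat c,\hat E,\hat\gamma)$.

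\begin{theorem}[Regret with a learned ranking]
\label{thm:learn}
For every distribution $\mu$ on $\rho\B$,
\[
\E\,\cR_{\hat\pi}(b)\le CL^{7/2}\Bigl\{\Bigl(1+\rho\sqrt{T/m}\Bigr)\OPT(\mu)+\frac{\rho T}m\Bigr\}.
\]
\end{theorem}

\begin{theorem}[Optimality of the ratio]
\label{thm:learn-lower}
Let $K\ge d\ge4T$, $G\succeq T^2I$ and $1\le k\le m\le T$. For every rule that maps $2m+1$ past biases
to a policy $\tilde\pi$, there is a distribution $\mu$ on $\rho\B$ with
\[
\OPT(\mu)\le CL^{3/2}k\sqrt{T/m}
\qquad\text{and}\qquad
1+\E\,\cR_{\tilde\pi}(b)\ge2^{-21}k\rho T/m .
\]
\end{theorem}

\begin{remark}
The quotient of the two bounds in Theorem~\ref{thm:learn-lower} is $\rho\sqrt{T/m}$ up to logarithms.
For large $k$ it cannot be attributed to the additive term in Theorem~\ref{thm:learn}. When
$\OPT(\mu)\ge1/\rho$, about $\rho^2T$ past deployments suffice to match a designer who knows $\mu$, up to
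logarithms and in any dimension.
\end{remark}

\section{Related Work}
\label{sec:related}

Linear bandits with unbiased offline data are studied by \citet{vijayan2025} and
\citet{chandak2026}. For biased data, \citet{cheung2024} treat multi-armed bandits with known bias
bounds, and \citet{zhou2026} treat linear bandits with a known Euclidean bound. Our starting point is
\citet{han2026}, from whom we take the model, the directional view of bias, and the question of how to
measure it. These works analyze specific algorithms and specific bias sets.

The closest results concern Pareto frontiers. \citet{lattimore2015} characterizes the achievable
vectors of worst-case regrets against the individual arms of a multi-armed bandit. The change of measure
in Lemma~\ref{lem:width} is his argument, applied to an action set that we build from the policy.
\citet{cutkosky2022} determine the trade-off between two numbers, the regret against a hinted action
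and the worst-case regret, on the unit ball. \citet{zhu2022} and \citet{marinov2021} find the frontier
of model selection over a \emph{given} nested family. Upper bounds for changing action sets appear in
\citet{pacchiano2020a,pacchiano2020b}. In Theorem~\ref{thm:lower} the nested family is part of the
conclusion, and the comparison holds at every parameter. Meta-learning for bandits
\citep{cella2020,simchowitz2021} typically compares with a fixed algorithm that is given the task
distribution or its mean, while Theorem~\ref{thm:learn} compares with all policies.

Several tools are borrowed. The layers are due to \citet{auer2002} and \citet{chu2011}, and
\citet{takemura2021} use the fact that errors in fine layers are harmless to handle misspecification.
Pairing smaller models with higher accuracy goes back to \citet{hadiji2019} and \citet{zhu2022}, who do
so across time epochs. The offline copies are Gaussian data thinning \citep{neufeld2024}. The update
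\eqref{eq:update} is a version of noisy bisection \citep{burnashev1974}, with the consensus chosen as in
defensive forecasting \citep{vovk2005}. The maximum-volume step is the classical construction of an
Auerbach basis. Section~\ref{sec:learning} uses the sparsification rule of \citet{engel2004} and the
exchangeability argument of conformal risk control \citep{angelopoulos2024}.

\section{Conclusion}
\label{sec:conclusion}

With at least $d$ actions per round, using biased offline data comes down to three choices: an
anticipated bias, an ordering of directions, and an exploration budget. Up to logarithms, every policy
makes these choices implicitly, and Ranked-SupLin implements each of them. Our results assume Gaussian
noise and concern regret in the worst case over action sets. Policies can do better under a favorable
context distribution. For $K<d$, we do not characterize profiles above the level $\gamma+KT/\gamma$ on
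sets of large metric entropy, and this remains open.

\begin{thebibliography}{99}
\small
\bibitem[Angelopoulos et~al.(2024)]{angelopoulos2024}
A.~Angelopoulos, S.~Bates, A.~Fisch, L.~Lei, and T.~Schuster. Conformal risk control. \emph{ICLR}, 2024.
\bibitem[Auer(2002)]{auer2002}
P.~Auer. Using confidence bounds for exploitation-exploration trade-offs. \emph{JMLR}, 3, 2002.
\bibitem[Burnashev and Zigangirov(1974)]{burnashev1974}
M.~Burnashev and K.~Zigangirov. An interval estimation problem for controlled observations.
\emph{Problems of Information Transmission}, 10, 1974.
\bibitem[Cella et~al.(2020)]{cella2020}
L.~Cella, A.~Lazaric, and M.~Pontil. Meta-learning with stochastic linear bandits. \emph{ICML}, 2020.
\bibitem[Chandak et~al.(2026)]{chandak2026}
K.~Chandak, V.~Tkachuk, X.~Tan, and C.~Szepesv\'ari. Gaussian-width bounds for offline-to-online linear
bandits. arXiv:2610.12990.
\bibitem[Cheung and Lyu(2024)]{cheung2024}
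W.~C. Cheung and L.~Lyu. Leveraging (biased) information: Multi-armed bandits with offline data.
\emph{ICML}, 2024.
\bibitem[Chu et~al.(2011)]{chu2011}
W.~Chu, L.~Li, L.~Reyzin, and R.~Schapire. Contextual bandits with linear payoff functions.
\emph{AISTATS}, 2011.
\bibitem[Cutkosky et~al.(2022)]{cutkosky2022}
A.~Cutkosky, C.~Dann, A.~Das, and Q.~Zhang. Leveraging initial hints for free in stochastic linear
bandits. \emph{ALT}, 2022.
\bibitem[Engel et~al.(2004)]{engel2004}
Y.~Engel, S.~Mannor, and R.~Meir. The kernel recursive least-squares algorithm.
\emph{IEEE Transactions on Signal Processing}, 52, 2004.
\bibitem[Hadiji(2019)]{hadiji2019}
H.~Hadiji. Polynomial cost of adaptation for X-armed bandits. \emph{NeurIPS}, 2019.
\bibitem[Han et~al.(2026)]{han2026}
Z.~Han, R.~Lin, Z.~Ding, and J.~Zhang. Direction-aware offline-to-online learning in linear contextual
bandits. arXiv:2604.24016.
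\bibitem[Jin(2026)]{jin2026}
T.~Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets.
arXiv:2609.15170.
\bibitem[Lattimore(2015)]{lattimore2015}
T.~Lattimore. The Pareto regret frontier for bandits. \emph{NeurIPS}, 2015.
\bibitem[Marinov and Zimmert(2021)]{marinov2021}
T.~Marinov and J.~Zimmert. The Pareto frontier of model selection for general contextual bandits.
\emph{NeurIPS}, 2021.
\bibitem[Neufeld et~al.(2024)]{neufeld2024}
A.~Neufeld, A.~Dharamshi, L.~Gao, and D.~Witten. Data thinning for convolution-closed distributions.
\emph{JMLR}, 25, 2024.
\bibitem[Pacchiano et~al.(2020a)]{pacchiano2020a}
A.~Pacchiano, M.~Phan, Y.~Abbasi-Yadkori, A.~Rao, J.~Zimmert, T.~Lattimore, and C.~Szepesv\'ari. Model
selection in contextual stochastic bandit problems. \emph{NeurIPS}, 2020.
\bibitem[Pacchiano et~al.(2020b)]{pacchiano2020b}
A.~Pacchiano, C.~Dann, C.~Gentile, and P.~Bartlett. Regret bound balancing and elimination for model
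selection in bandits and RL. arXiv:2012.13045.
\bibitem[Simchowitz et~al.(2021)]{simchowitz2021}
M.~Simchowitz et~al. Bayesian decision-making under misspecified priors with applications to
meta-learning. \emph{NeurIPS}, 2021.
\bibitem[Takemura et~al.(2021)]{takemura2021}
K.~Takemura et~al. A parameter-free algorithm for misspecified linear contextual bandits.
\emph{AISTATS}, 2021.
\bibitem[Vijayan et~al.(2025)]{vijayan2025}
S.~Vijayan, A.~Suggala, K.~Shanmugam, and S.~Pal. Regret minimization in linear bandits with offline
data via extended D-optimal exploration. Preprint, 2025.
\bibitem[Vovk et~al.(2005)]{vovk2005}
V.~Vovk, A.~Takemura, and G.~Shafer. Defensive forecasting. \emph{AISTATS}, 2005.
\bibitem[Wald(1950)]{wald1950}
A.~Wald. \emph{Statistical Decision Functions}. Wiley, 1950.
\bibitem[Zhou et~al.(2026)]{zhou2026}
K.~Zhou, Z.~Wu, B.~Li, W.~Chen, and F.~Kong. Hybrid linear bandits with biased offline data.
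arXiv:2612.40103.
\bibitem[Zhu and Nowak(2022)]{zhu2022}
Y.~Zhu and R.~Nowak. Pareto optimal model selection in linear bandits. \emph{AISTATS}, 2022.
\end{thebibliography}

\appendix

\section{Technical Lemmas}

\begin{lemma}[Potential bound near a subspace]
\label{lem:potential}
Let $U$ be a subspace and $0<\sigma\le1$. Suppose that $x_1,\dots,x_n$ satisfy
\[
\|P_Ux_s\|^2\le A,\qquad\|P_{U^\perp}x_s\|^2\le\sigma,\qquad
x_s^\top\Bigl(I+\sum_{s'<s}x_{s'}x_{s'}^\top\Bigr)^{-1}x_s\ge4\sigma .
\]
Then $n\le\frac5{3\sigma}\dim(U)\log(1+nA)$.
\end{lemma}

\begin{proof}
Let $\Lambda=\log\det(I+\sum_sx_sx_s^\top)$. The matrix determinant lemma and concavity give
$\Lambda\ge n\log(1+4\sigma)\ge n\sigma\log5$. Apply Hadamard's inequality in an orthonormal basis
adapted to $U$, and use $\log(1+u)\le u$ on $U^\perp$. This gives
$\Lambda\le\dim(U)\log(1+nA)+n\sigma$. Finally, $\log5-1>3/5$.
\end{proof}

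\begin{lemma}[Layer geometry]
\label{lem:geometry}
For every layer, $LG^{-1}\preceq H_\ell^{-1}$, and the layer explores in at most $4\gamma/\eps_\ell$
rounds.
\end{lemma}

\begin{proof}
Since $G\succeq I$, $L(\gamma/T)^2\le\eps_\ell^2$ and $W\subset U_\ell$,
\[
LG^{-1}\preceq LP_W+\eps_\ell^2P_{W^\perp}
=\eps_\ell^2I+(L-\eps_\ell^2)P_W
\preceq\eps_\ell^2I+(L-\eps_\ell^2)P_{U_\ell}=H_\ell^{-1}.
\]
If $k=\dim W\ge1$, then $T/\sqrt{g_k}>\gamma\ge\Gamma$, and the definition of $\Gamma$ forces
$\sqrt{kT}\le\gamma$. Hence $\dim W\le\gamma^2/T\le\gamma\eps_\ell/L$ and
$\dim U_\ell\le2\gamma\eps_\ell/L$. Apply Lemma~\ref{lem:potential} to the vectors $H_\ell^{-1/2}x$,
where $x$ runs over the explored actions, with $\sigma=\eps_\ell^2$ and $A=L$. As $\log(1+TL)\le L$,
their number is at most $10\gamma/(3\eps_\ell)$.
\end{proof}

\section{Confidence Events and Elimination Lemmas}

Draw in advance, for every pair $(t,\ell)$, an exploration noise, an audit noise, an audit coin, and a
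uniform variable that selects the audited action. Draw one more noise for each round, to be used if no
layer ends that round. The reward uses the noise that belongs to the way the round ends. This choice
is made before any noise of that round is seen, so the law of the process is unchanged.

Let $\cG_\ell$ be generated by these variables and the offline copies for all layers below $\ell$. Let
$\cG_\ell^+$ be generated by $\cG_\ell$, the copy $y^{(\ell)}$, and the exploration noises of layer
$\ell$. The state of a layer changes only in rounds that end there. Induction on $\ell$ therefore shows
that the set of rounds reaching layer $\ell$, and the sets $\cA_{t,\ell}$, are $\cG_\ell$-measurable.
The exploration rule does not look at rewards. So the following are $\cG_\ell$-measurable as well: the
exploration rounds, the explored actions, the matrices $V_\ell$, and the set $\cT_\ell$ of rounds that
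reach layer $\ell$ and do not explore there. The predictions \eqref{eq:pred} are
$\cG_\ell^+$-measurable.

Fix an instance and a center $i$. Call layer $\ell$ \emph{valid} if
$\dist(b-c_i,U_\ell)\le\eps_\ell$. Define the $\cG_\ell^+$-measurable event
\[
\cE_\ell:=\bigl\{|f_i(a)-x_{t,a}^\top\theta_*|\le\alpha_\ell\ \text{ for all }t\in\cT_\ell,\ a\in\cA_{t,\ell}\bigr\}.
\]

\begin{lemma}[Accuracy of valid layers]
\label{lem:accuracy}
If layer $\ell$ is valid, then $\Prb(\cE_\ell^c)\le1/(LT)$.
\end{lemma}

\begin{proof}
Condition on $\cG_\ell$, fix $t\in\cT_\ell$ and $a\in\cA_{t,\ell}$, and drop the index $\ell$. Write
$x=x_{t,a}$ and $h=HV^{-1}x$. Let $x_s$ and $\eta_s$ be the actions and noises of the earlier
exploration rounds of the layer. Since the layer does not explore in round $t$,
\begin{equation}
\label{eq:split}
\|h\|_{H^{-1}}^2+\sum_s(x^\top V^{-1}x_s)^2=\|x\|_{V^{-1}}^2\le4\eps^2 .
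\end{equation}
We have $\hat\theta^{\mathrm{off}}=\theta^\dagger-G^{-1}\theta^\dagger+Z$, where $Z$ is a centered
Gaussian vector with covariance $LG^{-1}(G-I)G^{-1}\preceq H^{-1}$ by Lemma~\ref{lem:geometry}. Thus
\[
f_i(a)-x^\top\theta_*
=h^\top(c_i-b)-h^\top G^{-1}\theta^\dagger+\Bigl(h^\top Z+\sum_sx^\top V^{-1}x_s\,\eta_s\Bigr).
\]
Validity gives $\|b-c_i\|_H^2\le4/L+1$, so the first term has absolute value at most $3\eps$. The
second is at most $\|h\|_{G^{-1}}\|\theta^\dagger\|\le4\eps/\sqrt L\le2\eps$ in absolute value. The
variables $Z$ and $\eta_s$ are independent of each other and of $\cG_\ell$. By \eqref{eq:split}, the
last term is therefore centered Gaussian with variance at most $4\eps^2$. Its absolute value exceeds
$6\sqrt L\,\eps$ with probability at most $2e^{-9L/2}$. Now $5+6\sqrt L\le9\sqrt L$. A union bound over
$(t,a)$ finishes the proof, because $2KTe^{-9L/2}\le1/(LT)$.
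\end{proof}

Say that layer $\ell$ \emph{misses} in round $t\in\cT_\ell$ if $|f_i(a)-\bar f(a)|\ge3\alpha_\ell$ for
some $a\in\cA_{t,\ell}$. Let $M_\ell$ be the number of misses.

\begin{lemma}[Number of misses]
\label{lem:misses}
$\E[M_\ell\mathbf 1_{\cE_\ell}]\le K\log(1/w_i)/(p_\ell\lambda_\ell^2)$.
\end{lemma}

\begin{proof}
Condition on $\cG_\ell^+$ and assume $\cE_\ell$. The audit variables of the layer are independent of
$\cG_\ell^+$. Suppose that action $a$ is audited in round $t$. Write
\[
\phi=\phi_\ell(f_i(a)-\bar f(a)),\qquad u=x_{t,a}^\top\theta_*-\bar f(a),\qquad Y=\sign(r_t-\bar f(a)).
\]
If $\phi\ne0$, then $|f_i(a)-\bar f(a)|>2\alpha_\ell$, so $u$ has the sign of $\phi$ and
$|u|\ge\alpha_\ell$. Averaging over the audit noise,
\[
\E[\phi Y]\ge|\phi|\,\Prb\bigl(|N(0,1)|\le\alpha_\ell\bigr)\ge\tfrac12|\phi|\min\{1,\alpha_\ell\}
=2\lambda_\ell|\phi| .
\]
As $\log(1+s)\ge s-s^2$ for $|s|\le1/2$, the expected increase of $\log w_{\ell,i}$ is at least
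$\lambda_\ell^2|\phi|\ge0$. In a round with a miss, some action has $|\phi|=1$, and it is audited with
probability at least $p_\ell/K$. The conditional expected increase in any round is thus at least
$p_\ell\lambda_\ell^2/K$ times the indicator of a miss. The total increase is at most $\log(1/w_i)$,
because $w_{\ell,i}\le1$ at all times.
\end{proof}

\begin{lemma}[Quality of survivors]
\label{lem:survivors}
Assume $\cE_0,\dots,\cE_\ell$. If round $t$ passes through layers $0,\dots,\ell$ without a miss, then
$\cA_{t,\ell+1}$ contains an optimal action, and all its actions are $16\alpha_\ell$-optimal.
\end{lemma}

\begin{proof}
By induction, $\cA_{t,\ell}$ contains an optimal action. On $\cA_{t,\ell}$ we have
$|\bar f(a)-x_{t,a}^\top\theta_*|\le4\alpha_\ell$. The optimal action is therefore within
$8\alpha_\ell$ of the largest consensus value and survives. Every survivor has gap at most
$4\alpha_\ell+8\alpha_\ell+4\alpha_\ell$.
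\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

Let $k$ attain the minimum in $D_{E,\gamma}(b-c_i)$, and put
\[
\eps^\star:=\max\{L\gamma/T,\ Lk/\gamma,\ \dist(b-c_i,E_k)\},\qquad\text{so that}\qquad
T\eps^\star\le L\,F_{c_i,E,\gamma}(b).
\]
If $\eps^\star>1$, the claim follows from $R_T\le6T$. Otherwise let $\ell^\star$ be the largest integer
with $2^{-\ell^\star}\ge\eps^\star$. Every $\ell\le\ell^\star$ is a layer with $k_\ell\ge k$, and hence
is valid. By Lemma~\ref{lem:accuracy}, the events $\cE_0,\dots,\cE_{\ell^\star}$ all hold with
probability at least $1-1/T$. Their failure contributes at most $6\le6\gamma$ to the expected regret.

Assume that they hold. A round that passes through layers $0,\dots,\ell^\star$ without a miss ends with
an action in $\cA_{t,\ell^\star+1}$, whatever the later layers do. By Lemma~\ref{lem:survivors}, such
rounds cost at most
\[
16\alpha_{\ell^\star}T\le288\sqrt L\,T\eps^\star\le288L^{3/2}F_{c_i,E,\gamma}(b)
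\]
in total. Charge every other round to the first layer $\ell\le\ell^\star$ that explores, audits or
misses in it. The played action lies in $\cA_{t,\ell}$, so its gap is at most
$\min\{6,32\alpha_\ell\}\le128\lambda_\ell$. For $\ell\ge1$ this is Lemma~\ref{lem:survivors}, and for
$\ell=0$ it holds because $32\alpha_0\ge6$.

Layer $\ell$ explores at most $4\gamma/\eps_\ell$ times, and audits at most $Tp_\ell=\gamma/\eps_\ell$
times in expectation. These rounds cost at most
$\sum_\ell32\alpha_\ell\cdot5\gamma/\eps_\ell\le1440L^{3/2}\gamma$. By Lemma~\ref{lem:misses}, the misses
cost at most
\[
\sum_\ell128\lambda_\ell\,\frac{K\log(1/w_i)}{p_\ell\lambda_\ell^2}
=\frac{128KT\log(1/w_i)}\gamma\sum_\ell\frac{\eps_\ell}{\lambda_\ell}.
\]
Since $\eps_\ell/\lambda_\ell\le4\eps_\ell+1/\sqrt L$, the last sum is at most $8+\sqrt L$. Adding the
contributions proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:lower}}

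We use Pinsker's inequality and the chain rule for relative entropy. If two instances have the same
action sets, then $\KL(P\,\|\,Q)$ is half the $P$-expected sum of the squared differences of means over
all offline and online observations.

\begin{lemma}[Coverage floor]
\label{lem:floor}
For every policy and every $b\in\B$, $\max\{1,\cR_\pi(b)\}\ge\Gamma/32$.
\end{lemma}

\begin{proof}
Assume $\Gamma>1$, and let $k$ attain the maximum in its definition. We may take $k\le T$, because for
$k\ge T$ the minimum equals $T/\sqrt{g_k}$, which is nonincreasing. Put $\eps=\Gamma/(4T)$. Then
$\eps^2g_k\le1/16$ and $\eps^2\le k/(16T)$.

Suppose first that $k\ge2$. Let $q=\min\{K,k\}$, $s=\lfloor k/q\rfloor$ and $n=\lfloor T/s\rfloor$, so
that $sq\ge k/2$ and $sn\ge T/2$. Take orthonormal eigenvectors $v_{h,j}$ of $G$, for $h\in[s]$ and
$j\in[q]$, with eigenvalues at most $g_k$. Block $h$ consists of $n$ rounds that offer
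$v_{h,1},\dots,v_{h,q}$. All remaining slots and rounds hold the zero vector. Let
\[
\theta_*=\eps\sum_hv_{h,J_h},\qquad\theta^\dagger=\theta_*-b,
\]
where the $J_h$ are independent and uniform on $[q]$. By Assumption~\ref{asm:range} and
$k\le\min\{d,T\}$, we have $\|\theta_*\|^2\le k^2/(16qT)\le1$. Hence $\|\theta^\dagger\|\le2$.

Fix $h$ and the indices of the other blocks. Let $P_j$ be the law when $J_h=j$. Let $P_0$ be the law
when the $h$th term is removed from both parameters. If $N_j$ counts the plays of $v_{h,j}$, then
\[
\frac1q\sum_j\KL(P_0\,\|\,P_j)\le\frac{\eps^2}2\Bigl(g_k+\frac nq\Bigr)
\le\frac{\eps^2}2\Bigl(g_k+\frac{2T}k\Bigr)\le\frac3{32}.
\]
The inequalities of Pinsker and Jensen give $\frac1q\sum_j\E_jN_j\le n/q+n/4\le3n/4$. Block $h$ thus has
average regret at least $\eps n/4$. The total is at least $\eps T/8=\Gamma/32$.

If $k=1$, use one block of $T$ rounds with the two actions $\pm v$, where $v$ is a unit eigenvector for
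$g_1$, and let $\theta_*=\pm\eps v$. Both divergences from $P_0$ are at most
$\eps^2(g_1+T)/2\le1/16$, and the same computation applies with $q=2$.
\end{proof}

\begin{lemma}[Sublevel sets are close to subspaces]
\label{lem:width}
Let $c\in\B$, $\cR_\pi(c)\le\gamma$ and $r\ge\gamma>0$. Suppose that $K\ge d$ or $256\gamma r\le KT$.
Then $\Theta:=\{b-c:\cR_\pi(b)\le r\}$ lies within distance $32r/T$ of a subspace of dimension at most
$256\gamma r/T$.
\end{lemma}

\begin{proof}
If $128\gamma r/T>d-1$, take the subspace $\R^d$. Otherwise $n:=\lceil128\gamma r/T\rceil$ satisfies
$1\le n\le\min\{d,K\}-1$. Put $\delta=16r/T$.

\paragraph{Step 1: there is no separated family.}
Suppose that $v_1,\dots,v_n\in\Theta$, and that each $v_j$ is at distance at least $\delta$ from the
span of the others. Then $\delta\le2$. Let $v_j^\perp$ be the component of $v_j$ orthogonal to that
span, and set $u_j=\delta v_j^\perp/\|v_j^\perp\|^2$. Then
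\[
\|u_j\|\le1,\qquad u_j\in\operatorname{span}(v_1,\dots,v_n),\qquad u_j^\top v_{j'}=\delta\,\mathbf 1\{j=j'\}.
\]
As $n<d$, there is a unit vector $e$ orthogonal to all the $v_j$. Let $\theta^\dagger=e-c$. In every
round offer $u_1,\dots,u_n$, and fill the other $K-n\ge1$ slots with $(\delta/2)e$.

Let $P_0$ be the law under the bias $c$, so that $\theta_*=e$. Let $P_j$ be the law under the bias
$c+v_j$, so that $\theta_*=e+v_j$. The offline law is the same in all cases. The action $(\delta/2)e$
always has mean $\delta/2$. The action $u_j$ has mean $\delta$ under $P_j$ and mean zero under the other
laws.

Let $N_j$ count the plays of $u_j$. From $\cR_\pi(c)\le\gamma$ we get $\sum_j\E_0N_j\le2\gamma/\delta$.
Fix $j$ with $\E_0N_j\le2\gamma/(n\delta)$. Then
\[
P_0(N_j>T/2)\le\frac{4\gamma}{n\delta T}\le\frac14,\qquad
\KL(P_0\,\|\,P_j)=\frac{\delta^2}2\E_0N_j\le\frac{16\gamma r}{nT}\le\frac18 .
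\]
Pinsker's inequality gives $P_j(N_j\le T/2)\ge1/2$. The regret under $P_j$ is therefore at least
$\delta T/8=2r$. This contradicts $\cR_\pi(c+v_j)\le r$.

\paragraph{Step 2: maximum volume.}
If $\Theta$ spans fewer than $n$ dimensions, take its span. Otherwise choose $v_1,\dots,v_n\in\Theta$
whose parallelepiped has at least half the supremal $n$-dimensional volume. By Step 1, some $v_j$ is
at distance less than $\delta$ from the span $U$ of the others. Replacing $v_j$ by any $v\in\Theta$
multiplies the volume by $\dist(v,U)/\dist(v_j,U)$, and this factor is at most two. Hence
$\dist(v,U)\le2\delta=32r/T$. Moreover, $\dim U=n-1\le128\gamma r/T$.
\end{proof}

\begin{lemma}[From subspaces to a flag]
\label{lem:flag}
Let $c\in\B$, $\gamma>0$, $\bar r\in(0,\infty]$ and $f:\B\to[\gamma/2,\infty]$. Suppose that for every
finite $r\in[\gamma,\bar r]$, the set $\{b-c:f(b)\le r\}$ lies within distance $32r/T$ of a subspace of
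dimension at most $256\gamma r/T$. Then there is a flag $E$ such that $F_{c,E,\gamma}(b)\le1090f(b)$
whenever $2f(b)\le\bar r$.
\end{lemma}

\begin{proof}
For $r_j=2^j\gamma\le\bar r$, $j\ge0$, let $Z_j$ be the sum of the subspaces for $r_0,\dots,r_j$. These
sums are nested, and $\dim Z_j\le512\gamma r_j/T$. Refine them to a flag $E$. Given $b$ with $f(b)$
finite and $2f(b)\le\bar r$, let $j$ be least with $f(b)\le r_j$. Then $r_j\le2f(b)$. Taking
$k=\dim Z_j$ in Definition~\ref{def:ranking} gives
\[
F_{c,E,\gamma}(b)\le\gamma+512r_j+32r_j\le545r_j\le1090f(b).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $f=1+\cR_\pi$ and $\gamma_0=2\inf f$, and choose $c$ with $f(c)\le\gamma_0$. Put $\bar r=\infty$ if
$K\ge d$, and $\bar r=KT/(256\gamma_0)$ otherwise. Lemmas~\ref{lem:width} and~\ref{lem:flag} give a flag
with $F_{c,E,\gamma_0}(b)\le1090f(b)$ whenever $2f(b)\le\bar r$. If $2f(b)>\bar r$, then $K<d$ and
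$\gamma_0+KT/\gamma_0\le514f(b)$.

Set $\gamma=16\gamma_0$. Lemma~\ref{lem:floor} gives $\gamma\ge\Gamma$. Passing from $\gamma_0$ to
$\gamma$ increases both $F$ and $\gamma+KT/\gamma$ by a factor of at most $16$, and
$16\cdot1090\le2^{15}$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:complete} and the Corollaries}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Let $(c,E,\gamma)$ be the ranking given by Theorem~\ref{thm:lower}. Part (a) is
Theorem~\ref{thm:upper} with the single center $c$.

For part (b), take $c_0=c$ with $w_0=1-1/(KT)$. Let $c_1,\dots,c_N$ be the centers of the cover, with
$w_i=1/(KTN)$. Since $KT\log(1/w_0)\le2$ and $\gamma\ge1$, Theorem~\ref{thm:upper} with $i=0$ gives
$\cR_{\pi'}\le CL^{3/2}F_{c,E,\gamma}$. Each $b\in\cB$ has $F_{c_i,E,\gamma}(b)\le\gamma+1$ for some
$i\ge1$. Theorem~\ref{thm:upper} with this $i$ gives
\[
\cR_{\pi'}(b)\le C\sqrt L\,(L+\log N)(\gamma+KT/\gamma).
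\]
Take the smaller of the two bounds and apply Theorem~\ref{thm:lower}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
Necessity is Lemmas~\ref{lem:floor} and~\ref{lem:width}. Conversely, Lemma~\ref{lem:flag} with
$\bar r=\infty$ gives a flag with $F_{c,E,32\gamma}\le32\cdot1090f$. By (i), $(c,E,32\gamma)$ is a
ranking, so Theorem~\ref{thm:upper} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
For the upper bound, let $k$ attain the minimum in $R^\star$, and let $(c,U)$ attain $d_k(\cB)$. Take a
flag with $E_k=U$ and $\gamma=\max\{\Gamma,\sqrt{kT}\}$. Then $F_{c,E,\gamma}\le2R^\star$ on $\cB$.

For the lower bound, take any ranking. Put $R=\sup_\cB F_{c,E,\gamma}$ and
$k=\min\{d,\lfloor\gamma R/T\rfloor\}$. For $b\in\cB$, the index attaining $D_{E,\gamma}(b-c)$ is at most
$k$, so $T\dist(b-c,E_k)\le R$. Also $\Gamma\le\gamma\le R$, and hence $\sqrt{kT}\le R$. Thus
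$R^\star\le3R$, and Theorem~\ref{thm:lower} completes the proof.
\end{proof}

\section{Data-Driven Rankings: Proofs (Section~\ref{sec:learning})}

\subsection{Quality of the Learned Flag}

Apply Theorem~\ref{thm:lower} to a nearly optimal policy for $\mu$. This gives a ranking
$(c_*,E^*,\gamma_*)$ such that $D^*:=D_{E^*,\gamma_*}$ satisfies
\begin{equation}
\label{eq:oracle}
\gamma_*+T\,\E D^*(b-c_*)\le2^{16}\,\OPT(\mu).
\end{equation}
The function $D^*$ is even. It is subadditive, as one sees by using the larger of the two indices.
Therefore $\Delta:=\E[D^*(b-b_0)\mid b_0]$ satisfies
\begin{equation}
\label{eq:delta}
\E\Delta\le2\,\E D^*(b-c_*).
\end{equation}
In this subsection we condition on $b_0$. Then $v:=b-b_0$ and $v_1,\dots,v_m$ are i.i.d.\ with norm at
most $2\rho$. Put
\[
p(s):=\Prb(D^*(v)>s),\qquad\gamma':=11L^2\gamma_*,\qquad\hat D:=D_{\hat E,\gamma'}(v).
\]

\begin{lemma}
\label{lem:scale}
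For every scale $\eps$, $\ \Prb(\hat D>3\eps)\le6p(\eps)+5L\gamma_*\eps/m+1/T$.
\end{lemma}

\begin{proof}
Let $k=\min\{d,\lfloor\gamma_*\eps\rfloor\}$. Call a vector an inlier if $D^*\le\eps$ there, and an
outlier otherwise. Inliers lie within $\eps$ of $E^*_k$. If $k=0$, an inlier $v$ has
$\hat D\le\|v\|\le\eps$, and we are done. Assume $k\ge1$. Let $n=\min\{m,\lfloor kL/p(\eps)\rfloor\}$,
with $n=m$ if $p(\eps)=0$.

Run the scan at scale $\eps$ on $v_1,\dots,v_n,v$. Each kept inlier is at distance more than $2\eps$
from the span of the earlier kept inliers. After division by $\eps$, the kept inliers thus satisfy the
hypotheses of Lemma~\ref{lem:potential} with $U=E_k^*$, $\sigma=1$ and $A=4^L$. Since $n+1\le2^L$,
there are at most $\frac53k\log(1+8^L)\le5kL$ of them. The probability that the $j$th scanned vector is
a kept inlier is nonincreasing in $j$, because the vectors are i.i.d.\ and the span only grows.
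Consequently,
\[
\Prb(v\text{ is kept})\le p(\eps)+\frac{5kL}{n+1}\le6p(\eps)+\frac{5kL}m .
\]
The number of outliers among $v_1,\dots,v_n$ is binomial with mean at most $kL$. By Chernoff's bound it
exceeds $6kL$ with probability at most $2^{-6kL}\le1/T$. Outside this event, at most $11kL$ of
$v_1,\dots,v_n$ are kept. By construction they lie in $\hat E_{\min\{d,11kL^2\}}$. If in addition $v$ is
not kept, then $\hat D\le11kL^2/\gamma'+2\eps\le3\eps$.
\end{proof}

Let $\tau=\sqrt{m/T}\in[1/T,1]$. For $s\in[1/T,1]$, apply Lemma~\ref{lem:scale} with the largest scale
not exceeding $\min\{s,\tau\}$. This gives
\[
\Prb(\hat D>3s)\le6p(s/2)+6p(\tau/2)+5L\gamma_*\tau/m+1/T .
\]
We have $\int_0^\infty p(s/2)\,ds=2\Delta$, and $p(\tau/2)\le2\Delta/\tau$ by Markov's inequality. Since
$\hat D\le2\rho$, we may write $\E\hat D=3\int_0^\rho\Prb(\hat D>3s)\,ds$. Bounding the integrand by one
for $s<1/T$ and using $T\tau/m=1/\tau$, we obtain
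\begin{equation}
\label{eq:flag-quality}
T\,\E[\hat D\mid b_0]\le6+36(1+\rho/\tau)\,T\Delta+15L\gamma_*\rho/\tau .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:learn}}

Either $\hat\gamma\le\gamma'$, or the right side of \eqref{eq:calibration} at $\hat\gamma$ is at most its
value at $\gamma'$. Hence
\[
\E\hat\gamma\le\gamma'+\Gamma+\frac{2\rho T}m+T\,\E\hat D
\le CL^2(1+\rho/\tau)\,\OPT(\mu)+\frac{2\rho T}m,
\]
where we used \eqref{eq:oracle}, \eqref{eq:delta}, \eqref{eq:flag-quality} and $\Gamma\le\gamma_*$.

Let $\tilde\gamma$ solve \eqref{eq:calibration} with $2\rho$ replaced by $D_{\hat E,\gamma}(b-b_0)$. This
quantity is at most $2\rho$, so $\tilde\gamma\le\hat\gamma$. Given $b_0,\dots,b_m$, the number
$\tilde\gamma$ is a symmetric function of the i.i.d.\ vectors $b_1',\dots,b_m',b$. Therefore
\[
T\,\E D_{\hat E,\hat\gamma}(b-b_0)\le T\,\E D_{\hat E,\tilde\gamma}(b-b_0)
=\E[\tilde\gamma-\Gamma]\le\E\hat\gamma .
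\]
So $\E F_{\hat c,\hat E,\hat\gamma}(b)\le2\,\E\hat\gamma$, and Theorem~\ref{thm:upper} gives the claim.
\qed

\subsection{Proof of Theorem~\ref{thm:learn-lower}}

Here $\Gamma=1$. Let $n=2m+1$, and draw $I_1,\dots,I_k$ independently and uniformly from $[d]$. A draw
from $\mu_I$ carries the label $h\in[k]$ with probability $1/(2n)$ for each $h$, and then equals
$\rho e_{I_h}$. With the remaining probability it carries no label and equals $0$.

Take $c=0$, a flag with $e_{I_1},\dots,e_{I_k}\in E_k$, and $\gamma=k\sqrt{T/m}\ge1$. Then
\[
\int F_{c,E,\gamma}\,d\mu_I\le\gamma+\frac k{2n}\cdot\frac{kT}\gamma\le2\gamma .
\]
Theorem~\ref{thm:upper} gives the stated bound on $\OPT(\mu_I)$ for every $I$.

With probability $\frac k{2n}(1-\frac1{2n})^n\ge k/(12m)$, the new bias carries a label that no past
bias carries. Given this event and the past biases, $b$ is uniform on $\{\rho e_1,\dots,\rho e_d\}$. Let
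$(c,E,\gamma)$ now denote the ranking that Theorem~\ref{thm:lower} assigns to $\tilde\pi$, and let
$Z=E_T+\R c$. Since $\gamma+jT/\gamma\ge T$ for $j>T$,
\[
F_{c,E,\gamma}(b)\ge T\min\{1,\dist(b,Z)\}.
\]
As $\sum_i\|P_Ze_i\|^2\le T+1$, at most $\frac43(T+1)\le d/2$ indices have $\dist(e_i,Z)<1/2$. The
conditional mean of $F_{c,E,\gamma}(b)$ is thus at least $\rho T/4$. On average over $I$,
\[
1+\E\,\cR_{\tilde\pi}(b)\ge\frac k{12m}\cdot2^{-15}\cdot\frac{\rho T}4\ge2^{-21}\frac{k\rho T}m ,
\]
so the same inequality holds for some $I$. \qed

\end{document}
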